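# Unification with Constructor Arguments and Type Inference in Two-Level LF: The Boundary of Decidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Type inference for dependent types produces equations in which metavariables are applied to arguments. Pattern unification solves them when the arguments are distinct variables, but programs also supply constructor terms such as `s n` or `x :: l`. We determine the datatypes for which such arguments can be allowed. The setting is simply typed unification of any order, over a finite signature whose base types are inhabited. Metavariables may occur repeatedly and cyclically.

If arguments are variables or metavariable-free constructor terms, solvability is decidable exactly when recursion in the datatypes is nested at most two deep. Thus lists of numbers give a decidable problem, and lists of lists of numbers do not. If arguments may also contain metavariables ranging over constructor terms, solvability is decidable exactly when every recursive constructor is unary. Under corresponding restrictions on index arguments, both dichotomies carry over to inferring omitted types and indices in the fragment of LF with simply typed indices. Synthesis of omitted proofs is not covered.

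## 1 Introduction

Type inference is usually organised around a unification problem. For ML this is first-order unification (Milner 1978), and the HM(X) framework admits other constraint domains (Odersky et al. 1999). Farka et al. (2018) brought this plan to dependent types. They translate an LF term with holes, called a *refinement problem*, into a first-order logic program and a goal. Dependency enters through the application rule:

    Γ ⊢ M : Πx:A.B      Γ ⊢ N : A
    ─────────────────────────────
          Γ ⊢ M N : B[N/x]

When B is unknown, the rule leaves a constraint ?B[N] ≡ ?B′. The translation is computable, but LF refinement is undecidable in general (Dowek 1993). So we need to know for which arguments N a constraint solver can be both complete and terminating.

The standard answer is the pattern fragment of Miller (1991), in which arguments are distinct variables. At the other extreme, ground arguments built with a binary function symbol already cause undecidability (Schubert 1998; Levy and Veanes 2000). Many indices used in programs lie in between: Booleans, lengths, bit strings, array shapes. We classify every finite family of first-order datatypes.

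### The Results by Way of an Example

Take vectors indexed by their length:

    vcons : Πn:nat. A → vec n → vec (s n)
    same  : Πn:nat. vec n → vec n → A

The following term has three holes:

    λf:(Πn:nat. vec ?F). λa:A. λn:nat.
        same ?1 (f (s n)) (vcons ?2 a (f n))

After ?1 and ?2 are eliminated, one equation remains:

    F[s n] = s F[n].

It is not a pattern equation. An occurs check would wrongly reject it, since F = sᵏ n is a solution for every k. With a second `vcons` the equation becomes F[s n] = s (s F[n]), which has no solution. Yet the search step F := s F′ reproduces this equation forever.

Lists allow richer cycles. Our running example is

    X[s x, x :: l] = Y[x] :: X[x, l].                    (I)

Its solutions are Y = sⁿ x and X = sⁿ⁻¹ x :: … :: s x :: x :: l. The list records a computation that counts down from Y.

Every cycle behaves in this way: it records a parallel rewriting process. We show that what matters about the process is its *running time*. For datatypes nested at most two deep, the possible times are definable in Presburger arithmetic. At depth three, one recorded computation can check another, which suffices to simulate a counter machine.

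Call a goal *explicit* if the arguments of its metavariables contain no metavariables, and *implicit* if they may. Section 2 gives the precise definitions. The classification includes these cases:

| Datatypes allowed in arguments | Depth | Explicit goals | Implicit goals |
|---|---|---|---|
| bool, enumerations | 0 | decidable | decidable |
| nat, binary numerals with unary constructors, tuples of these | 1 | decidable | decidable |
| list bool | 1 | decidable | undecidable |
| list nat, list (nat × nat), list (list bool) | 2 | decidable | undecidable |
| list (list nat) | 3 | undecidable | undecidable |
| binary trees | ∞ | undecidable | undecidable |

### Contributions

For every finite signature with inhabited base types, and every choice of first-order constructors in it, we prove the following.

1. Explicit goals are decidable exactly when the nesting depth is at most two (Theorems 1 and 2). This is the main result. It needs no linearity or acyclicity condition. Outside the arguments of metavariables, arbitrary constants and binders are allowed.
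2. Implicit goals are decidable exactly when all recursive constructors are unary (Theorem 3).
3. The same criteria govern the corresponding refinement problems in two-level LF, where types depend on simply typed indices (Theorem 4).

Section 2 defines the goals. Sections 3 and 4 give the decision procedure for explicit goals, and Section 5 gives the matching lower bound. Section 6 treats implicit goals, and Section 7 returns to LF. Sections 8 and 9 discuss related work and conclude.

## 2 Goals with Constructor Arguments

Fix a finite set of base types, called *sorts*, and a finite signature 𝒮 of simply typed constants of any order. We assume that every sort has a closed term. Contexts are finite, and terms are η-long and β-normal. A term of base type therefore has the form h(λȳ₁.M₁, …, λȳₖ.Mₖ), with *head* h. Variables are *base* or *function* variables according to their types.

**Definition 1 (Pure terms).** Fix a set 𝒦 ⊆ 𝒮 of *constructors*, each taking only arguments of base type. A term is *pure* if it is built from constructors and base variables. A substitution is *admissible* if it sends base variables to pure terms and function variables to variables.

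Admissible substitutions compose. Applying one only renames heads and replaces leaves, so it never makes a term smaller.

**Definition 2 (Goals).** A metavariable X has a sort and a context Δ_X. It occurs as X[σ], where σ supplies an argument for each variable of Δ_X. A *goal* consists of finitely many metavariables and finitely many equations between terms in context. A *solution* assigns to each X a metavariable-free term of its sort over Δ_X, so that all equations hold.

- A goal is *explicit* if every such σ is admissible.
- In an *implicit* goal, some metavariables are declared pure and must receive pure values. Each argument is a variable, or is built from constructors, base variables and occurrences of pure metavariables.

Metavariables of function type are represented by η-expansion. Every pattern problem is an explicit goal. Equations with metavariable occurrences on both sides are called *flex-flex*.

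Draw an edge from the result sort of each constructor to each of its argument sorts. A sort *reaches* another if there is a path, possibly empty, between them. *Components* are the strongly connected components of this graph. A constructor argument is *recursive* if its sort lies in the component of the result sort. A constructor is recursive if it has such an argument.

**Definition 3 (Nesting depth).** Let S₀ contain all sorts. Let S₁ contain those that reach the result sort of a recursive constructor. For k ≥ 1, let Sₖ₊₁ contain those that reach the result sort of a constructor with a recursive argument and a *different* argument whose sort is in Sₖ. Put d(s) = sup{k : s ∈ Sₖ}, and let d(𝒦) be the largest d(s).

The depth of a term or metavariable is that of its sort. Three facts follow from the definition.

- **(D1)** Depth does not increase along edges.
- **(D2)** If a constructor with a result of finite depth has a recursive argument, all its other arguments have smaller depth. In particular, they are not recursive.
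- **(D3)** A sort of depth 0 has finitely many pure terms over any context.

The *level* of a position is its distance from the root. For M of base type, put ht(M) = 0 if M is pure. Otherwise let ht(M) be one more than the greatest level of a head that is neither a constructor nor a base variable.

**Lemma 1.** If σ is admissible, then ht(Mσ) = ht(M). If M = h(λȳ₁.M₁, …, λȳₖ.Mₖ) and Mᵢ is impure, then ht(M) > ht(Mᵢ).

*Proof.* An admissible substitution neither creates, deletes nor moves the heads counted by ht. Placing Mᵢ under h raises their levels by one. ∎

## 3 From a Goal to Its Cycles

This section holds for every 𝒦.

### 3.1 Reduced Goals

Flex-flex equations have most general solutions. This is known (Prehofer 1994; Vukmirović et al. 2021), and we prove the form that we need.

**Lemma 2.** Let σ and σ′ be admissible, with domains Δ and Δ′.

1. One can compute a context Δ″ and admissible π, π′ such that, for M and N of base type, Mσ = Nσ′ holds iff M = Lπ and N = Lπ′ for some L over Δ″.
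2. If Δ = Δ′, then Mσ = Mσ′ holds iff σ and σ′ agree on the free variables of M.

*Proof.* For (1), consider pairs (a, b), over Δ and Δ′ respectively, with aσ = bσ′. Keep those in which both entries are function variables, and those in which both are pure and at least one is a variable. There are finitely many, since substitution does not reduce size. Give Δ″ a variable z_{a,b} for each, with π(z_{a,b}) = a and π′(z_{a,b}) = b. Then Lπσ = Lπ′σ′ for every L.

Conversely, let Mσ = Nσ′. We construct L by induction, allowing locally bound variables ȳ that the substitutions leave fixed. Suppose M is a base variable of Δ. Then Nσ′ is pure and free of ȳ, hence so is N, and we take L = z_{M,N}. The case where N is a base variable of Δ′ is symmetric.

Otherwise both heads survive substitution. They are the same constant, the same local variable, or function variables a, b with aσ = bσ′. Use that constant, that variable or z_{a,b} as the head of L, and apply induction to the arguments.

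Part (2) is a direct induction on M. ∎

An *atom* is a pure term or an occurrence X[σ].

**Definition 4 (Flat and reduced goals).** An equation is *flat* if it has the form

    X[σ] = h(λȳ₁.a₁, …, λȳₖ.aₖ)

with atoms aᵢ and with h a constant or variable. Its *owner* is X, and the metavariables in the aᵢ are *children* of X. A goal consisting of flat equations is *reduced* if:

1. each metavariable owns at most one equation;
2. every owner is a child in some equation;
3. every head h is a constructor or a base variable;
4. no metavariable of depth 0 occurs in an equation.

**Lemma 3.** Suppose a goal of flat equations satisfies condition 2. Then every metavariable in its equations is reachable from a cycle of the child relation. Every solution makes both sides of every equation pure.

*Proof.* Each such metavariable has a parent, which is an owner and so has a parent too. Following parents must lead to a cycle. If a value on a cycle were impure, Lemma 1 would make ht increase strictly all the way round. So these values are pure. A pure owner makes its equation, and hence its children, pure. ∎

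**Proposition 1 (Reduction).** From an explicit goal G one can compute finitely many reduced explicit goals Gⱼ and metavariable substitutions μⱼ with the following property. The solutions of G are exactly the instances of the μⱼ by solutions of the Gⱼ.

*Proof.* First decompose equations between two abstractions or two rigid terms, failing on a clash. In each remaining equation X[σ] = h(λȳᵢ.Mᵢ)ᵢ, replace Mᵢ by a fresh Yᵢ[id] and add Yᵢ[id] = Mᵢ. Repeating this leaves flat equations and flex-flex equations.

*Simplification* removes equations between atoms.

- Solve a flex-flex equation by Lemma 2. This substitutes X := Z[π] and, if the other metavariable Y differs from X, also Y := Z[π′].
- For X[σ] = t with t pure, branch over the finitely many pure M with Mσ = t, and substitute X := M.
- Compare two pure terms directly.
- If the left side of a flat equation has become pure, compare heads and replace the equation by equations between atoms.

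These substitutions send atoms to atoms. The first three rules each remove an equation between atoms and create none. The last removes a formerly flat equation. So simplification terminates and never increases the number of flat equations. We simplify initially and after each step below.

Suppose X violates condition 1 or 2. Branch on the head g of its value. If g is a base variable, substitute X := g, and the equations owned by X disappear. Otherwise introduce

    X[id] = g(λȳᵢ.Zᵢ[id])ᵢ

with fresh Zᵢ. Replace each old equation X[σ] = h(λȳᵢ.aᵢ)ᵢ by the check gσ = h and the equations Zᵢ[σ, ȳᵢ] = aᵢ. If X is not a child, it occurs nowhere else, so we move the new equation into μ. In every case the number of flat equations falls.

Once conditions 1 and 2 hold, Lemma 3 applies. Discard the branch if condition 3 fails. If X violates condition 4, branch over its pure values, which are finitely many by (D3). This reduces either the number of flat equations or, leaving that number unchanged, the number of metavariables in them.

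Branching is finite and these two numbers decrease lexicographically. Each step preserves the solutions in the stated sense. ∎

We will use one further property of this procedure. Suppose G consists of flat equations satisfying condition 3, whose metavariables have depth at most 1. Then every surviving choice of g is a constructor or base variable. By (D1), the equations of Gⱼ again have metavariables of depth at most 1. Moreover, the values of μⱼ are built from constructors and atoms.

### 3.2 The Solutions of a Cycle

A *cell* is an expression c(t₁, …, □, …, tₙ) with a hole at a recursive argument of the constructor c. The other arguments are its *side arguments*.

**Lemma 4.** Let k < ∞ be the greatest depth of a metavariable in the equations of a reduced goal. The equations owned at depth k form disjoint cycles

    Xᵢ[σᵢ] = Eᵢ[ Xᵢ₊₁[σ′ᵢ₊₁] ]      (i ∈ ℤ/m),            (II)

where each Eᵢ is a cell whose side arguments are atoms of depth below k. The Xᵢ occur nowhere else.

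*Proof.* A cycle of the child relation stays within one component, so it follows recursive arguments. By (D2), every other argument along it has smaller depth. By Lemma 3 and (D1), each metavariable of depth k in the equations therefore lies on a cycle and has exactly one child of depth k. The child relation thus permutes these metavariables. By (D1), they have no parents of smaller depth. ∎

Fix the substitutions in (II). A *row* E is an m-tuple of cells with pure side arguments, where Eᵢ is over the context of the i-th equation. A *solution of E* is a tuple of pure terms Mᵢ over Δ_{Xᵢ}, of whichever sorts fit, satisfying

    Mᵢσᵢ = Eᵢ[Mᵢ₊₁σ′ᵢ₊₁].

A solution is *terminal* if some Mᵢ is a variable. A row is terminal if it has a terminal solution. For a tuple C of cells with pure side arguments, Cᵢ being over Δ_{Xᵢ}, write E →_C E′ when

    Eᵢ = Cᵢσᵢ   and   E′ᵢ = Cᵢ₊₁σ′ᵢ₊₁   for all i.

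**Lemma 5.** There are finitely many terminal rows and terminal solutions, and they can be computed. The solutions of E are exactly the tuples C¹[…Cⁿ[T]…], formed componentwise, such that E →_{C¹} … →_{Cⁿ} E′ and T is a terminal solution of E′.

*Proof.* If Mᵢ is a variable, then Mᵢσᵢ bounds the sizes of Eᵢ and Mᵢ₊₁. This in turn bounds Eᵢ₊₁ and Mᵢ₊₂, and so on round the cycle.

If no Mᵢ is a variable, each has the constructor of Eᵢ at its root. Write Mᵢ = Cᵢ[M′ᵢ], with the hole placed as in Eᵢ. The i-th equation splits into

    Cᵢσᵢ = Eᵢ   and   M′ᵢσᵢ = (Cᵢ₊₁σ′ᵢ₊₁)[M′ᵢ₊₁σ′ᵢ₊₁].

These say exactly that E →_C E′ and that M′ solves E′. Induction on size completes the proof. ∎

**Example 1.** Equation (I) is a cycle with m = 1. Its only terminal row of sort list is x :: □, with terminal solution l. A step takes sᵏ⁺¹ x :: □ to sᵏ x :: □.

## 4 Running Times and Decidability

We use two classical results. The Parikh image of a context-free language is effectively semilinear (Parikh 1966). Semilinear sets are effectively the sets definable in Presburger arithmetic (Ginsburg and Spanier 1966).

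Semilinear subsets of ℕ are ultimately periodic. Given finitely many of them, we can choose a common threshold and period. This gives a finite quotient of (ℕ, +) that determines membership in each.

### 4.1 Step Relations

**Definition 5.** A *step relation* is a relation R = {(Mπ, Mπ′) : M pure over Δ}, where π and π′ are admissible with domain Δ. Its *rules* are the pairs (π(z), π′(z)) for base variables z of Δ.

Thus t R t′ holds iff either (t, t′) is a rule, or t and t′ have the same root constructor and *all* their corresponding arguments are related by R. By Lemma 2, the composite of two step relations is a computable step relation.

Let Q be a finite, subterm-closed set of pure terms containing q and both sides of every rule. Then

    c(t̄) Rⁿ q   iff   there are c(p̄) ∈ Q and k ≤ n such that
                       tᵢ Rᵏ pᵢ for all i, and c(p̄) Rⁿ⁻ᵏ q.      (III)

From left to right, stop just before the first use of a rule at the root, or at the end if there is none. The converse is immediate.

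Put D(p, q) = {n : p Rⁿ q}.

**Lemma 6.** For pure p and q of finite depth, D(p, q) is effectively ultimately periodic.

*Proof.* Take Q as above, containing p as well. On pairs from Q of equal sort, D is the least family satisfying:

1. 0 ∈ D(u, u), and 1 ∈ D(u, v) for each rule (u, v);
2. D(u, v) + D(v, w) ⊆ D(u, w);
3. ⋂ᵢ D(uᵢ, vᵢ) ⊆ D(c(ū), c(v̄)), an empty intersection being ℕ.

These inclusions clearly hold. For leastness, use induction on the length of a sequence and then on the size of its first term. If the sequence uses a rule at the root, split it at that step and apply (1) and (2). Otherwise apply (3), or (1) if the sequence is empty.

Now treat the components reachable from the sort of p, starting with the lowest. By (D2), at most one set in the intersection in (3) belongs to the current component. The others are already known. Choose a finite quotient of ℕ that determines membership in them.

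Introduce a nonterminal (u, v, e) to generate, in unary, the members of D(u, v) with image e in the quotient. Clauses (1) and (2) become context-free productions. Clause (3) becomes a unit production enabled by e if c is recursive, and contributes a known regular language otherwise. Parikh's theorem gives the result. ∎

One unknown term may take part in several cycles, so we must also control several running times jointly. In the next definition and lemma, all tuples consist of pure terms of finite depth.

**Definition 6.** A *test* consists of a tuple position j, an admissible σ, a step relation R and a pure term q. A tuple t̄ *passes it at time n* if tⱼσ Rⁿ q. A set L of tuples is *well timed* if, for every finite list of tests, the set

    {(n₁, …, nₗ) : some t̄ ∈ L passes test i at time nᵢ for every i}

is semilinear and can be computed from the list.

**Lemma 7.**

(a) Finite sets are well timed. Well-timed sets are closed under finite unions and products, and under permuting, repeating and deleting tuple entries.

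(b) They are closed under appending an entry tⱼσ or c(t_{j₁}, …, t_{jₙ}).

(c) Take a finite graph with a start vertex, tuples of cells with pure side arguments on its edges, and a well-timed set L_v at each vertex v. The tuples C¹[…Cⁿ[t̄]…], where C¹…Cⁿ labels a path from the start to some v and t̄ ∈ L_v, form a well-timed set.

(d) For a sort of depth at most 1, the set of all its pure terms over a given context is well timed.

All these constructions are effective.

*Proof.* (a) A single tuple gives a product of sets from Lemma 6. Unions and products give unions and products of sets of times. The remaining operations only re-index tests.

(b) For tⱼσ, compose σ with the substitution of the test. For a constructor, apply (III) to each test on the new entry. This replaces it by tests on old entries, using finite disjunction, existential quantification over times, and the sets of Lemma 6.

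(c) Fix the tests and a set Q for each. Apply (III) once for each cell, and read the path from its innermost cell outwards.

For each test, the information carried along is a term p ∈ Q and a time k. Initially the tested entry of t̄, after the substitution σ of the test, must reach p in k steps. To cross a cell with constructor c, choose c(p̄) ∈ Q with p at the position of the hole. Check that k ∈ D(bᵢσ, pᵢ) for every side argument bᵢ. Then choose a new p′ ∈ Q and add an element of D(c(p̄), p′) to k. At the end, the carried term must be the target of the test.

Only finitely many sets D occur. Choose a finite quotient of ℕ that determines membership in them. A finite automaton can perform all the checks by storing the vertex, the carried terms and the images of the times in this quotient. Let it output the letter i whenever it adds one to the i-th time. By Parikh's theorem, the total increments between any two states form a semilinear set.

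For each initial state, the compatible initial times are semilinear because L_v is well timed. The required set is a finite union of sums of these sets.

(d) Use induction on components. A pure term is a stack of cells from its own component. The stack ends in a variable, or in a non-recursive constructor applied to terms from lower components. The endings are well timed by induction, (a) and (b). There are finitely many cells by (D2) and (D3). Apply (c), with the sorts of the component as vertices. ∎

### 4.2 The Decision Procedure

**Theorem 1 (Decidability up to depth two).** If d(𝒦) ≤ 2, solvability of explicit goals is decidable.

*Proof.* By Proposition 1, assume the goal is reduced. By Lemma 4, it consists of disjoint cycles of depth 2 and a remainder G′ whose equations have depth at most 1. By Lemma 3, it is solvable iff some solution of G′ turns the cells of each of these cycles into a solvable row. In particular, their side arguments must become pure.

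*Replacing the cycles by tests.* Consider a cycle of length m. Let F be the set of rows that reach a terminal row in fewer than m steps. Each row has finitely many predecessors, since Cᵢ₊₁ is no larger than E′ᵢ. So F is finite and computable. By Lemma 5, a row is solvable iff it reaches F in mn steps for some n.

One step moves the cell at index i to index i − 1. It preserves the constructor and the position of the hole. It changes each side argument independently by the step relation {(Mσᵢ, Mσ′ᵢ)}. After m steps the cell is back at index i, and its side arguments have changed by a composite step relation Rᵢ.

Choose a target row in F with the same constructors and hole positions as the cycle. Reaching it means that

    a Rᵢⁿ q                                               (IV)

for every side argument a of each Eᵢ and the corresponding side argument q of the target. The same n must serve throughout the cycle. Branch over the targets for all cycles.

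*Solving the remainder.* Apply Proposition 1 to G′, retaining the metavariables of the side arguments. Consider a branch (G″, μ). By the observation after that proposition and condition 4, the metavariables in the equations of G″ have depth exactly 1. By Lemma 4, G″ consists of disjoint cycles with metavariable-free side arguments.

Each such cycle has finitely many reachable rows and steps, by (D2) and (D3). Its solution set is well timed by Lemmas 5 and 7(c).

The terms aμ from (IV) are built from constructors and atoms of depth at most 1. Each metavariable in them either belongs to a cycle of G″ or ranges freely over pure terms. Take the product of the solution sets of all cycles of G″ and these free ranges. By Lemma 7(a), (b) and (d), the resulting set of tuples of values of the aμ is well timed. Any other metavariable can take a closed value.

We can therefore compute the semilinear set of joint times for the tests (IV). The branch is solvable iff this set contains a vector whose entries agree within each cycle. This is a sentence of Presburger arithmetic. ∎

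**Example 2.** For (I), condition (IV) is Y[x] Rⁿ x, where the only rule of sort nat is (s x, x). It holds exactly for Y = sⁿ x.

The proof uses the depth bound only at sorts reachable from cycles. So for arbitrary 𝒦, the same procedure decides every explicit goal whose reduced goals have cycles only at depth at most two.

## 5 Undecidability from Depth Three

If one sort reaches another, there is a pure term of the first sort with a single hole of the second. We fill its remaining argument positions with *padding variables*, one per sort. Padding variables belong to all contexts below, are distinct from all named variables, and are fixed by all substitutions.

Suppose d(𝒦) ≥ 3. Definition 3 then gives sorts a, b, c, not necessarily distinct, and pure terms with holes

    N[·] : a → a,     B[·,·] : a × b → b,     H[·,·] : b × c → c.

Each hole occurs once, and N is not just a hole. These terms act as successor, list constructor and outer list constructor.

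**Theorem 2 (Undecidability from depth three).** If d(𝒦) ≥ 3, solvability of explicit goals is undecidable. This holds for two equations with two metavariables, using only constructors and base variables.

*Proof.* Take a two-counter machine. On each counter, a transition increments, decrements, tests for zero or does nothing. It is undecidable whether there is a run from (q₀, 0, 0) to (q_f, 0, 0) (Minsky 1967).

We use the following variables:

- of sort a: o, mark, and x_δ, y_δ for each transition δ;
- of sort b: e, init, and the machine states;
- of sort c: nil.

Consider these productions:

    nil  → H[init, nil]
    init → B[mark, q₀]
    q    → B[x_δ, B[y_δ, q′]]    for each δ from q to q′
    q_f  → e
    x_δ  → N[x_δ]                unless δ tests counter 1 for zero
    y_δ  → N[y_δ]                unless δ tests counter 2 for zero
    v    → v                     for each variable v listed above

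Let W have sort c and one context variable for each production. The substitutions lhs and rhs send that variable to the two sides of its production. So M rhs arises from M lhs by applying productions at the leaves. Let X have sort b, with context consisting of e and all x_δ, y_δ. The first equation is

    W[rhs] = H[ B[mark, X[id]], W[lhs] ].                 (V)

We claim that a value of X extends to a solution of (V) iff it is derivable from q₀.

Suppose it is derivable, and put T = B[mark, X]. There is a derivation init = Tₙ, …, T₀ = T, with terms Mₖ such that Mₖ rhs = Tₖ and Mₖ lhs = Tₖ₊₁. Let z be the variable of the first production. Then W = H[M₀, … H[Mₙ₋₁, z] …] solves (V).

Conversely, let M be the value of W in a solution, and again put T = B[mark, X]. By Lemma 1, M is pure. Let r and p be the positions of the first and second holes of H. Since lhs is a renaming, M and M lhs have the same positions.

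Choose the least n such that pⁿr is not a position of M. By (V), pᵏr is a position of M rhs for every k ≤ n. Call the subterm there Tₖ, so that T₀ = T. For k < n, the subterm Mₖ of M at pᵏr satisfies

    Mₖ rhs = Tₖ   and   Mₖ lhs = Tₖ₊₁.

Hence T is derivable from Tₙ. The position pⁿr belongs to M rhs but not to M, so Tₙ is a proper subterm of the right side of a production.

Now T contains neither nil nor init. It contains mark exactly once, at the level j of the first hole of B. Only mark, init and nil can derive a term containing mark, so Tₙ contains one of these.

- It cannot contain nil, which persists in every derivation.
- It cannot contain mark. It would then be a proper subterm of B[mark, q₀], and mark would stay at a level less than j.
- So it contains init. An occurrence of init at level i puts mark at level i + j in T. Hence i = 0 and Tₙ = init.

This proves the claim.

The context of X contains no states. Its permitted values are therefore the B-lists ending in e whose entries are

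    N^{i₁}[x_{δ₁}], N^{j₁}[y_{δ₁}], …, N^{iₙ}[x_{δₙ}], N^{jₙ}[y_{δₙ}].

Here δ₁…δₙ is a path from q₀ to q_f, and an exponent is 0 whenever its transition tests that counter for zero.

Put pre(x_δ) = N[o] if δ decrements counter 1, and pre(x_δ) = o otherwise. Put post(x_δ) = N[o] if δ increments counter 1, and post(x_δ) = o otherwise. Treat y_δ and counter 2 likewise. Finally put pre(e) = B[o, B[o, e]] and post(e) = e. The second equation is

    X[pre] = B[o, B[o, X[post]]].                         (VI)

Read Nⁱ[o] as the number i. The left side lists the counter values before each transition, followed by (0, 0). The right side lists (0, 0), followed by the values after each transition. Thus (V) and (VI) are jointly solvable iff the required run exists. ∎

## 6 Metavariables in Arguments

Metavariables in arguments can concatenate unknown lists, which moves the boundary.

**Theorem 3 (Implicit goals).** Solvability of implicit goals is decidable iff every recursive constructor is unary. The lower bound uses only constructors and base variables.

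*Proof of decidability.* Flatten the goal as in the first paragraph of the proof of Proposition 1, without simplifying. Under any solution, all argument lists become admissible, so Lemma 1 applies.

Guess which further metavariables have pure values, and declare them pure. Call the rest *impure*. These never occur inside arguments. Reject the guess if a flex-flex equation joins a pure and an impure metavariable. Also reject it if a pure owner has an impure child, or a head other than a constructor or base variable.

Group the impure metavariables into classes connected by flex-flex equations. Under a solution agreeing with the guess, ht is constant on each class. Among the classes containing an owner, one with greatest ht contains no child, by Lemma 1.

While an impure owner remains, choose a class that contains an owner and no child, failing if there is none. Guess the head g of each member X, which cannot be a base variable. Substitute X := g(λȳᵢ.Zᵢ[id])ᵢ with fresh Zᵢ. Every equation involving the class now has two rigid sides, and either clashes or decomposes into flex-flex equations. Guess which Zᵢ are pure and repeat the checks. The number of flat equations has fallen, so this loop terminates.

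Every solution is followed by some branch, and solutions of branches give solutions of the original goal. At the end, impure metavariables occur only in flex-flex equations with each other. One fixed closed term per sort solves those equations.

It remains to find the pure values. A pure term decomposes uniquely into a *skeleton* of variables and non-unary constructors, with a word of unary constructors above each node. Constructors of arity at least two lead to strictly lower components. So there are finitely many skeletons over each context.

Guess a skeleton for each pure metavariable and put a word unknown above each node. Being well sorted is a regular constraint on these unknowns. Substituting at a leaf concatenates the word above that leaf with the word above the root of the argument. Each side of an equation thus becomes a known skeleton labelled by concatenations of letters and unknowns. The sides are equal iff their skeletons and corresponding words agree. Finite systems of word equations with regular constraints are decidable (Makanin 1977; Schulz 1992).

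*Proof of undecidability.* A recursive constructor of arity at least two gives a pure term B[·,·] : a × b → b as in Section 5. Use variables of sort a as letters and a variable e of sort b as an end marker. Code the word x₁…xₙ by B[x₁, … B[xₙ, e] …]. Substituting for e concatenates codes, and renaming letters applies a letter-to-letter morphism.

We first force X to be a code. Let κ send every letter in its context to a letter o, and impose

    X[κ, B[o, e]/e] = B[o, X[κ, e/e]].                    (VII)

Every code satisfies (VII). Conversely, any solution M is pure by Lemma 1, whether or not X is declared pure. Comparing sizes shows that Mκ contains e exactly once. Regard e as a hole. Terms with one hole form a free monoid under composition, and (VII) says that Mκ commutes with B[o, e]. So both are powers of one element. As o occurs once in B[o, e], that element is B[o, e] itself. Hence M is a code.

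Now take a Turing machine started in state q_s at the left end of a blank one-way tape. Assume that it halts only in a different state q_h, at the left end, with the tape erased. Pairs of successive configurations of equal length, written as words of letter pairs, form a regular language P. Take an automaton for (P·(#, #))* with one initial state i and one final state f.

Let W be an unknown word of automaton transitions and U an unknown word of blanks, each constrained by (VII). Let src, tgt, top and bot send a transition to its source, its target and the two halves of its label. Impose

    src(W) · f = i · tgt(W),
    top(W) · q_h U # = q_s U # · bot(W).

The first equation says that W is an accepting path. The second says that its pairs of configurations join into a computation from q_s U to q_h U. The goal is therefore solvable iff the machine halts. ∎

## 7 Refinement in Two-Level LF

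**Definition 7 (Two-level LF).** *Index terms* t are simply typed terms over 𝒮. A two-level signature adds finitely many type families α, at least one, taking index terms as arguments. It also adds finitely many constants c : A. Types and terms are

    A ::= α t₁ … tₙ | A → A | Πx:τ. A
    M ::= c | u | λu:A. M | M M | λx:τ. M | M t

where τ is a simple type. Typing is that of LF, restricted to this syntax.

A *refinement problem* is a closed term with distinct holes for types and for index terms of given sorts. A hole may depend on the index variables in scope. The problem is solvable if the holes can be filled to give a well-typed two-level term.

Index arguments t₁, …, tₖ of base type in an application c t₁ … tₖ of a constant are called *leading*. Leading arguments and type annotations are unrestricted and may contain holes. The other index arguments determine the kind of problem.

- In an *explicit* problem, they are variables or pure terms.
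- In an *implicit* problem, they may also be built from constructors, base variables and holes that are to be filled by pure terms.

The vector example of Section 1 is explicit, since ?1 and ?2 are leading.

**Theorem 4 (Refinement).** Fix 𝒮 and 𝒦.

1. Explicit refinement problems are decidable for every two-level signature over 𝒮 iff d(𝒦) ≤ 2.
2. Implicit refinement problems are decidable for every two-level signature over 𝒮 iff every recursive constructor is unary.

*Proof.* For decidability, represent types as terms of a new sort ty, with constants for the families, for →, and for each Π_τ. None of these is a constructor. Following Farka et al. (2018), generate a goal and a type by recursion on the term.

- A hole becomes X[id].
- A variable has its declared type. A constant with leading arguments has its declared type instantiated by them, and the problem is rejected if they do not fit.
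- If the body of an abstraction has type B, the abstraction has type A → B or Πx:τ.B, according to its binder.
- For M N, with types A and A′, add A = (A′ → Y[id]) and return Y[id].
- For M t, with M of type A and a non-leading t : τ, add A = Πx:τ.Y[id, x] and return Y[id, t].

Here Y is fresh. By induction, a filling makes the term well typed iff it extends to a solution of the goal, and the returned type then evaluates to its type.

Leading arguments have base type and are substituted only into metavariable-free types. So the arguments of metavariables are just variables and non-leading index arguments. The goal is therefore explicit or implicit, as the problem is.

Only the finitely many Π_τ in the goal are needed. Any other Π-type in a solution can be replaced by one fixed closed type, since this replacement commutes with substitution of indices. Theorems 1 and 3 now apply.

For undecidability, take a family P over each sort, and the constants

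    sing : Πx. P x
    same : Πx. P x → P x → P x
    ĉ    : Πx₁…xₙ. P x₁ → … → P xₙ → P (c x₁ … xₙ)     (c ∈ 𝒦).

Consider a goal from the lower bound of Theorem 2 or 3. For each metavariable X with context x₁, …, xₙ, bind outermost a variable

    f_X : Πx₁…xₙ. P x₁ → … → P xₙ → P ?X.

Writing _ for a fresh hole, translate terms by

    ⌜y⌝    = sing y
    ⌜c(t̄)⌝ = ĉ _ … _ ⌜t₁⌝ … ⌜tₙ⌝
    ⌜X[t̄]⌝ = f_X t′₁ … t′ₙ ⌜t₁⌝ … ⌜tₙ⌝

where t′ᵢ is tᵢ if that term is metavariable-free, and a hole otherwise. Given a filling θ of the holes ?X, induction shows that typing determines the other holes and gives ⌜t⌝ the type P(tθ). In the implicit case, (VII) ensures that the required fillings are pure.

Translate each equation t = t′ to `same _ ⌜t⌝ ⌜t′⌝`. Under abstractions for the variables of the equations, pass these terms to λu₁:_. … λuₖ:_. u₁. The resulting problem is solvable iff the goal is, and it is explicit or implicit as required. ∎

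## 8 Related and Future Work

The formulation of refinement and the generation of substitution constraints come from Farka et al. (2018). Their method also searches for omitted proofs. We leave that task out, since it includes first-order provability. Dowek (1993) proved typability in full LF undecidable, using functions as dependent arguments. Schubert (2000) gave a decision procedure for type inference on first-order proof terms, where the index arguments are written out. Theorem 4 allows omitted indices, which produce cycles such as the one in Section 1.

Several decidable extensions of patterns restrict how metavariables occur. Prehofer (1994) uses linearity conditions, and Levy (1998) treats acyclic second-order problems. Closest to our explicit goals are the *solid* terms of Vukmirović et al. (2021), whose metavariables take bound variables and ground base terms as arguments. They obtain finite complete sets of unifiers when one side is linear and the sides share no metavariables. Lemma 2 is a form of their flex-flex result, and Proposition 1 uses the imitation and projection steps of Huet (1975). Theorem 1 removes the occurrence restrictions for every constructor set where decidability permits it.

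Other extensions restrict how arguments relate to each other. Examples are functions-as-constructors unification (Libal and Miller 2016) and deterministic higher-order patterns (Niederhauser and Middeldorp 2026). They allow arbitrary constructors but exclude closed arguments and repeated arguments, so they are incomparable with our fragments. Richter and Böhler (2026) instead propose solving such equations by synthesising case analyses, which changes the notion of solution.

For a single sort, the second-order boundary is classical. Goldfarb (1981) proved undecidability, and Farmer (1988; 1991) separated monadic from non-monadic signatures. Theorem 3 is a many-sorted counterpart with higher-order rigid parts, and it uses the familiar connection between monadic terms and word equations. Undecidable extensions of word equations by morphisms are also known (Day et al. 2018).

Schubert (1998) and Levy and Veanes (2000) proved undecidability with ground arguments. Equations (V) and (VI) use the shifted-list technique of that literature, which goes back to Goldfarb and to Plaisted (1995). With one sort, however, the depth can only be 0, 1 or ∞. To our knowledge, the boundary between depths two and three and the analysis by running times are new.

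Three questions remain. We have not determined the complexity of the decidable cases. Our procedures decide solvability, whereas an elaborator often needs to know whether a solution is unique. Finally, our constants are uninterpreted, so indices involving defined functions such as addition need a separate analysis.

## 9 Conclusion

Whether pattern unification can be extended with constructor arguments, while remaining decidable, can be read off the datatype declarations. With metavariable-free arguments, recursion may be nested two deep, and Presburger arithmetic then takes the place of the occurs check. With metavariables in the arguments, recursion must be unary, and word equations suffice. Beyond these bounds no complete solver terminates on all goals, and the same limits apply to the corresponding refinement problems in two-level LF.
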